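# A SHORT PROOF OF CONSISTENCY IN MONOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Independent observations with means $m(t_1),m(t_2),\dots$ are taken at fixed points of $[0,1]^N$. The function $m$ is continuous and non-decreasing in each coordinate, and the tails of the errors have a common integrable bound. Hanson, Pledger and Wright showed, under conditions on the points, that the monotone least squares estimator is uniformly consistent away from the boundary when $N=1$ or $N=2$.

We derive their consistency theorems, under their hypotheses, from two short lemmas. The only substantial results quoted are Hoeffding's inequality and the strong law for identically distributed variables. When $N=2$ and the tails are $o(y^{-r})$ with $r>1$, the argument improves their probability bound from $o(n^{-(r-1)/2})$ to $o(n^{-(r-1)})$. This exponent is best possible.

*AMS subject classifications.* Primary 62G05; Secondary 60F15.
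*Key words and phrases.* Isotonic regression, uniform consistency, quantile coupling, chains.

## 1. Summary

Order $[0,1]^N$ coordinatewise and write $\mathbf 1=(1,\dots,1)$. Let $m$ be continuous and non-decreasing on $[0,1]^N$, and let $t_1,t_2,\dots$ be fixed points of this cube, repetitions being allowed. Let $Y_1,Y_2,\dots$ be independent with $EY_i=m(t_i)$. Put
$$X_i=Y_i-m(t_i),\qquad F(y)=\sup_i P\{|X_i|\ge y\}.$$
We assume throughout that
$$\int_0^\infty F(y)\,dy<\infty. \tag{1}$$
By Fubini's theorem, (1) is equivalent to the conditions $F(y)\to0$ and $\int_0^\infty y\,|dF(y)|<\infty$ of Hanson, Pledger and Wright [7].

Let $\hat m_n$ be any non-decreasing function on the cube whose values $z_i=\hat m_n(t_i)$, $i\le n$, minimize $\sum_{i\le n}(Y_i-z_i)^2$ subject to $z_i\le z_j$ whenever $t_i\le t_j$. Fix $0<a<b<1$ and define
$$\Delta_n=\max\Big\{\sup_{t\in[0,b]^N}[\hat m_n(t)-m(t)],\ \sup_{t\in[a,1]^N}[m(t)-\hat m_n(t)]\Big\}. \tag{2}$$
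Thus $|\hat m_n-m|\le\Delta_n$ on $[a,b]^N$. If the choice of $\hat m_n$ leaves $\Delta_n$ non-measurable, our bounds hold for outer probability.

Let $N_n(J)$ count the indices $i\le n$ with $t_i\in J$. We shall sometimes require that
$$\liminf_n N_n(J)/n>0\quad\text{for every non-degenerate cube } J=[p,q]\subset[0,1]^N. \tag{3}$$
A set of indices is a *chain* if the corresponding points are pairwise comparable. Let $w_n$ be the least number of chains into which $\{1,\dots,n\}$ can be partitioned. When $N=1$ we have $w_n=1$.

Our aim is a simple proof of the principal results of [7], namely Theorem 1 there ($N=1$) and Theorem 5 there ($N=2$). Section 2 gives the two lemmas on which everything rests. Section 3 proves the first result. Section 4 proves the second with a better rate, and also obtains Theorems 3, 4 and 6 of [7]. Section 5 shows that the new exponent cannot be increased.

Theorem 1 of [7] strengthens a theorem of Brunk [5]. Its proof takes Brunk's strong law for rearranged partial sums [4], extends it to first moments, and deduces a uniform strong law by two arguments by contradiction. Theorem 5 of [7] needs three further lemmas, one of them a long moment expansion, as well as limit theorems for weighted sums. None of this is used here. We dominate the unbounded parts of all the errors by one identically distributed sequence with small mean, whose law is unaffected by rearrangement. The bounded parts are handled by summing a geometric series.

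The closest later work is that of Wright [12], [13] and Smythe [11], who prove strong laws for maxima of sums over upper or lower layers, divided by $n$. Wright [12] deduces strong consistency in higher dimensions, so we claim no priority for almost sure convergence. (We rely on the published abstracts of these three papers and have not compared their proofs with ours.) Laws with divisor $n$ do not directly cover the first half of Theorem 1, where $N_n(J)$ may be $o(n)$. For indicator responses, exponential inequalities are used by Mösching and Dümbgen [10] on the line. Henzi, Ziegel and Gneiting [8] treat such responses in the cube under a condition equivalent to $w_n\le n^\gamma$, $\gamma<1$.

The separate devices below are old, and our contribution is their combination. The variational inequality in Lemma 1 is classical [2], and a similar perturbation appears in Baraud [1]. Quantile coupling and truncation are standard. The diagonal chains of Section 4 come from [7]. Lemma 3(i) is a weak form of a theorem of Baum and Katz [3], proved by a splitting that goes back to Erdős [6].

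## 2. Preliminaries

For a finite set $A$ of indices, write $|A|$ for its size and $X(A)=\sum_{i\in A}X_i$, and likewise for other sequences. Hoeffding's inequality [9] states that if the $B_i$ are independent with values in $[-T,T]$, and $\delta>0$, then
$$P\{B(A)-EB(A)\ge\delta|A|\}\le\exp(-\delta^2|A|/2T^2). \tag{4}$$

Fix $\delta>0$. Given a cube $J=[p,q]$, put $D_n=\{i\le n:t_i\le q\}$. Let $\mathcal A_n$ be the non-random collection of sets $A\subset D_n$ such that

- $A$ contains every $i\le n$ with $t_i\in J$, so that $|A|\ge N_n(J)$;
- if $i\in A$, $j\in D_n$ and $t_i\le t_j$, then $j\in A$.

Define the event
$$E_n=E_n(J)=\{X(A)\ge3\delta|A|\ \text{ for some }A\in\mathcal A_n\}.$$

**LEMMA 1.** *There is a finite family of non-degenerate cubes $J\subset[0,1]^N$, not depending on $n$, with the following property. If $\hat m_n(t)-m(t)>4\delta$ for some $t\in[0,b]^N$, then $E_n(J)$ occurs for some $J$ in the family.*

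**PROOF.** By uniform continuity, choose $h>0$ so that $b+2h\le1$ and $m(t+2h\mathbf 1)\le m(t)+\delta$ on $[0,b]^N$. The family consists of the cubes of the grid $h\mathbb Z^N$ that lie in $[0,1]^N$.

Given $t$ as in the statement, take a grid point $p$ with $t\le p\le t+h\mathbf 1$, and let $q=p+h\mathbf 1$. On $J=[p,q]$ we have $\hat m_n\ge\hat m_n(t)>m(q)+3\delta$. Hence
$$A=\{i\in D_n: z_i>m(q)+3\delta\}$$
belongs to $\mathcal A_n$.

Subtract a small $\theta>0$ from each $z_i$ with $i\in A$. A constraint $z_i\le z_j$, where $t_i\le t_j$, is endangered only if $j\in A$ and $i\notin A$. In that case $i\in D_n$, so $z_i\le m(q)+3\delta<z_j$, and the constraint survives for small $\theta$. The sum of squares therefore cannot decrease, and letting $\theta\downarrow0$ gives $\sum_{i\in A}(Y_i-z_i)\ge0$. Consequently
$$X(A)\ge\sum_{i\in A}[z_i-m(q)]\ge3\delta|A|.\qquad\square$$

Replacing $t_i$, $Y_i$, $m(t)$, $\hat m_n(t)$, $b$ by $\mathbf 1-t_i$, $-Y_i$, $-m(\mathbf 1-t)$, $-\hat m_n(\mathbf 1-t)$, $1-a$ turns the second supremum in (2) into the first. This reflection preserves $F$, $w_n$, denseness of $\{t_i\}$, and (3). So, with $\delta=\varepsilon/5$, the event $\{\Delta_n\ge\varepsilon\}$ is covered by the events $E_n(J)$ of a fixed finite list of cubes, formed from the original or the reflected data.

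*It therefore suffices to study $E_n$ for one fixed $\delta$ and one fixed $J$.* Probabilities involving these events depend only on the joint law of the $X_i$, so we may realize the $X_i$ as we please.

**LEMMA 2.** *Let $0<\mu<\delta$. The sequence $\{X_i\}$ can be realized together with independent, identically distributed $W_i\ge0$ satisfying $EW_1\le\mu$ and $P\{W_1>y\}\le2F(y)$ for $y\ge0$, in such a way that for all $n$*
$$E_n\subset G_n\cup\{W(A)\ge\delta|A|\ \text{ for some }A\in\mathcal A_n\}. \tag{5}$$
*Here the $G_n$ are events for which, with a constant $\rho\in(0,1)$,*
$$P(G_n)\le\rho^{N_n(J)}(1-\rho)^{-w_n}. \tag{6}$$

**PROOF.** Take $X_i=Q_i(U_i)$, where $Q_i$ is the quantile function of $X_i$ and the $U_i$ are independent and uniform on $(0,1)$. Put $Q=\sup_i|Q_i|$. The sets $\{Q_i>y\}$ are intervals ending at $1$, each of length at most $F(y)$, so their union also has length at most $F(y)$. The same holds for the sets $\{Q_i<-y\}$, which begin at $0$. Thus $P\{Q(U_1)>y\}\le2F(y)$.

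By (1), choose $T>0$ with $2\int_T^\infty F(y)\,dy\le\mu$, and set
$$W_i=(Q(U_i)-T)^+,\qquad B_i=\max\{-T,\min\{X_i,T\}\}.$$
The $W_i$ have the stated distributional properties, and $|X_i-B_i|\le W_i$. Hence (5) holds with
$$G_n=\{B(A)\ge2\delta|A|\ \text{ for some }A\in\mathcal A_n\}.$$
Since $EX_i=0$, we also have $EB_i\le EW_i<\delta$. With $\rho=\exp(-\delta^2/4T^2)$, inequality (4) gives
$$P(G_n)\le\sum_{A\in\mathcal A_n}\rho^{2|A|}\le\rho^{N_n(J)}\sum_{A\in\mathcal A_n}\rho^{|A|}.$$

Partition $D_n$ into at most $w_n$ chains, and list each in non-increasing order of the points $t_i$. Every $A\in\mathcal A_n$ meets each list in an initial segment, so $A$ is determined by the lengths of these segments. The last sum is therefore at most $(1+\rho+\rho^2+\cdots)^{w_n}$. $\square$

We write $\overline W_n=(W_1+\cdots+W_n)/n$.

## 3. The case $N=1$

An example separates the two hypotheses below. The sequence $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$ satisfies (3). If $2^k$ further observations at $\frac12$ are inserted after its $k$th term, for every $k$, it remains dense but (3) fails.

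**THEOREM 1** ([7], Theorem 1). *Let $N=1$, let $m$ be continuous and non-decreasing, and assume (1).*

(i) *If $\{t_i\}$ is dense in $[0,1]$, then $P\{\Delta_n\ge\varepsilon\}\to0$ for every $\varepsilon>0$.*

(ii) *If (3) holds, then $\Delta_n\to0$ almost surely. In particular, $\sup_{a\le t\le b}|\hat m_n(t)-m(t)|\to0$ almost surely.*

**PROOF.** (i) Apply Lemma 2 with $\mu=\delta/2$. Denseness gives $N_n(J)\to\infty$, and $w_n=1$, so $P(G_n)\to0$.

For each $n$, the members of $\mathcal A_n$ are initial segments, of length at least $N_n(J)$, of a single non-random list of distinct indices. Since the $W_i$ are independent and identically distributed, the last event in (5) has probability at most
$$P\{\overline W_k\ge\delta\ \text{ for some }k\ge N_n(J)\}.$$
This tends to zero, because $\overline W_k\to EW_1<\delta$ almost surely. Thus $P(E_n)\to0$.

(ii) Choose $\gamma\in(0,1)$ with $N_n(J)\ge\gamma n$ for large $n$, and apply Lemma 2 with $\mu=\gamma\delta/4$. Since $W(A)\le n\overline W_n$ and $w_n=o(n)$, relations (5) and (6) give, for large $n$,
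$$E_n\subset G_n\cup\{\overline W_n\ge4\mu\},\qquad P(G_n)\le\rho^{\gamma n/2}. \tag{7}$$
Almost surely, $G_n$ occurs only finitely often by the Borel–Cantelli lemma, and $\overline W_n\ge4\mu$ only finitely often by the strong law. So $E_n$ occurs only finitely often. Now let $\varepsilon$ run through $1,\frac12,\frac13,\dots$. $\square$

## 4. The case of general $N$

The proof of (7) used the dimension only through the relation $w_n=o(n)$. For an example in any dimension, list the points of the grids $2^{-k}\mathbb Z^N\cap[0,1]^N$, $k=0,1,\dots$, once each, with coarser grids first. Then (3) holds. Lines parallel to the first axis give chains, so $w_n=O(n^{1-1/N})$.

**THEOREM 2.** *Let $N\ge1$, let $m$ be continuous and non-decreasing, and assume (1), (3) and $w_n=o(n)$. Let $\varepsilon>0$.*

(i) *$\Delta_n\to0$ almost surely.*

(ii) *If $r\ge1$ and $y^rF(y)\to0$ as $y\to\infty$, then $n^{r-1}P\{\Delta_n\ge\varepsilon\}\to0$.*

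(iii) *If $F(y)=O(e^{-\lambda y})$ for some $\lambda>0$, then there are constants $C$ and $\beta\in(0,1)$ such that $P\{\Delta_n\ge\varepsilon\}\le C\beta^n$ for all $n$.*

For $N=1$, parts (ii) and (iii) give Theorems 3 and 4 of [7]. The exponential moment assumed in the latter implies the tail bound in (iii).

For $N=2$, divide the unit square into $\eta^2$ closed squares $S$ of side $1/\eta$, and let $K_n(\eta)$ be the largest of the counts $N_n(S)$. Theorems 5 and 6 of [7] assume (3) and, respectively,
$$K_n(\eta)\le M\quad\text{whenever } cn^{1/2}\le\eta\le dn^{1/2}, \tag{8}$$
$$K_n(\eta)\le Mn/\eta^2\quad\text{for each }\eta\text{ and all }n\ge n(\eta). \tag{9}$$
Here $M$ and $0<c<d$ are constants.

**THEOREM 3.** *Let $N=2$, let $m$ be continuous and non-decreasing, and assume (1), (3), and either (8) or (9). Then $w_n=o(n)$, so statements (i)–(iii) of Theorem 2 hold.*

Theorem 5 of [7] is statement (ii) under (8), with the factor $n^{(r-1)/2}$ in place of $n^{r-1}$. Theorem 6 of [7] is statement (iii) under (9).

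In view of (7), the rates require only a bound for an ordinary sample mean.

**LEMMA 3.** *Let the $W_i\ge0$ be independent and identically distributed with $EW_1\le\mu$, where $\mu>0$.*

(i) *If $r>1$ and $P\{W_1>y\}=o(y^{-r})$, then $P\{\overline W_n\ge4\mu\}=o(n^{1-r})$.*

(ii) *If $P\{W_1>y\}=O(e^{-\lambda y})$ with $\lambda>0$, then $P\{\overline W_n\ge4\mu\}\le\beta^n$ for some $\beta\in(0,1)$.*

**PROOF.** (i) Fix $\alpha\in(1/r,1)$ and an integer $k$ with $k(\alpha r-1)>r-1$. Put $u=n^\alpha$. If $\overline W_n\ge4\mu$, then one of the following happens among $W_1,\dots,W_n$:

- some term exceeds $\mu n/k$;
- at least $k$ terms exceed $u$;
- the terms not exceeding $u$ total at least $3\mu n$.

To bound the third possibility, let $V=u^{-1}W_1I_{\{W_1\le u\}}$. Since $e^v\le1+2v$ on $[0,1]$, we have $Ee^V\le e^{2\mu/u}$. Markov's inequality then gives the bound $e^{-3\mu n/u}(Ee^V)^n\le e^{-\mu n/u}$. Therefore
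$$P\{\overline W_n\ge4\mu\}\le nP\{W_1>\mu n/k\}+\big(nP\{W_1>n^\alpha\}\big)^k+\exp(-\mu n^{1-\alpha}),$$
and each term is $o(n^{1-r})$.

(ii) The function $\varphi(s)=Ee^{s(W_1-4\mu)}$ is finite near $0$, with $\varphi(0)=1$ and $\varphi'(0)<0$. Choose $s>0$ with $\beta=\varphi(s)<1$ and apply Markov's inequality. $\square$

**PROOF OF THEOREM 2.** The proof of Theorem 1(ii) applies unchanged. It gives (7) and shows that almost surely $E_n$ occurs only finitely often. This proves (i). It also gives $P(E_n)\to0$, which is (ii) for $r=1$.

The remaining assertions follow from (7) and Lemma 3, since $P\{W_1>y\}\le2F(y)$. In (iii), the finitely many small values of $n$ are absorbed into $C$. $\square$

**PROOF OF THEOREM 3.** Assign each index $i\le n$ to one small square containing $t_i$, and number the indices within each square $1,2,\dots$. The squares lie on $2\eta-1$ diagonals parallel to $\mathbf 1$, and points in different squares of one diagonal are comparable. Indices with the same diagonal and the same number therefore form a chain. Hence
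$$w_n\le2\eta K_n(\eta).$$
Under (8), an admissible integer $\eta$ exists for all large $n$, so $w_n\le2dMn^{1/2}$. Under (9), $\limsup w_n/n\le2M/\eta$ for every $\eta$. In both cases $w_n=o(n)$. $\square$

## 5. Concluding remarks

Section 5 of [7] asks whether the rates found there are sharp, and whether those for $N=2$ can be substantially improved. Theorem 3 doubles the exponent of the polynomial rate for $N=2$. No further increase is possible, for any $N$ and any points satisfying (3).

To see this, let $r>1$ and $m=0$. Take identically distributed $Y_i\ge-1$ with mean zero and $P\{Y_1\ge y\}\sim\kappa y^{-r}/\log y$ for some $\kappa>0$. Then $y^rF(y)\to0$.

The fitted values on a level set $\{i\le n:z_i=z_j\}$ can be moved together slightly in either direction without violating a constraint. So $z_j$ is the average of the $Y_i$ over that set, and $Y_j\ge(1+\varepsilon)n$ forces $z_j\ge\varepsilon$. By (3), there is $\gamma>0$ such that $N_n([0,b]^N)\ge\gamma n$ for large $n$. With $\pi_n=P\{Y_1\ge(1+\varepsilon)n\}$ we obtain
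$$P\{\Delta_n\ge\varepsilon\}\ge1-(1-\pi_n)^{\gamma n}\sim\gamma n\pi_n,$$
and the right side has order $n^{1-r}/\log n$.

The one theorem of [7] not treated here is its Theorem 2, a counterexample showing that denseness alone does not give almost sure convergence.
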